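\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Base}{\mathsf{A}}
\newcommand{\Mono}{\mathsf{M}}

\begin{document}

\title{Monotone Counterfactual Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that learning from logged bandit feedback can be made exactly monotone. With no data the learner returns the logging policy, and in every environment its expected risk never increases as examples are added. We obtain this from a black-box reduction that preserves single-policy coverage guarantees. Against the best of $K$ policies with importance weights at most $W$, the minimax regret of monotone learners is of order $\sqrt{W\ln(WK)/n}$, compared with $\sqrt{W\ln(K)/n}$ for unconstrained learners. The lower bound follows from a converse to PAC-Bayesian analysis: any learner that never loses to the logging policy in expectation has an implicit prior that induces the logging policy. Under full feedback, our method gives monotone binary classifiers with the optimal realizable and agnostic VC rates, which answers a question of Bousquet et al.
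\end{abstract}

\section{Introduction}
\label{sec:intro}

A team that retrains a decision system on its own logs wants two things from the result. The new policy should be no worse than the one it replaces, and it should approach the best available policy as the logs grow. Neither comes easily, because the logs record a reward only for the chosen action, and the old policy may have chosen some actions very rarely.

Research on \emph{counterfactual risk minimization} (CRM) \citep{swaminathan15} has concentrated on the second goal. \citet{london19} gave a PAC-Bayesian analysis and proposed to use the logging policy as the prior, so that a learner with little evidence stays near it. Later work proved regret bounds that depend only on how well the logs cover the comparator \citep{gabbianelli24,sakhi24,ryu25}. The first goal, \emph{safe policy improvement}, has been met only approximately: existing guarantees allow a failure probability, an additive loss, or both \citep{thomas15,laroche19}; see also \citep{bastani26}. They leave open whether retraining hurts on average, and whether a larger log can be worse than a smaller one.

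We prove that both goals can be met at once, with no slack in the first. Writing $\hat\pi_n$ for the policy learned from $n$ examples, we construct learners that satisfy
\begin{equation}
R(\pi_0)\;\ge\;\E R(\hat\pi_1)\;\ge\;\E R(\hat\pi_2)\;\ge\;\cdots
\label{eq:chain}
\end{equation}
for every distribution of contexts and rewards. Our main result (Theorem~\ref{th:main}) turns an arbitrary base learner into one that obeys \eqref{eq:chain}. It costs a constant factor in sample size, plus the width of one Bernstein confidence interval for the base learner's policy. The confidence level of this interval does not depend on $n$.

We then turn to Bayesian policies. We derive a monotone learner with a PAC-Bayesian regret bound that needs no uniform coverage (Theorem~\ref{th:pacbayes}). We also show that using the logging policy as the prior is, in a precise sense, forced on every safe learner (Lemma~\ref{lem:converse}). From this we obtain the minimax price of monotonicity (Theorem~\ref{th:minimax}), and a geometric characterization of the hypothesis spaces over which a posterior can be learned monotonically (Theorem~\ref{th:proper}).

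The last part of the paper concerns supervised learning, where monotonicity has a longer history. We show that binary classification can be made monotone at the optimal VC rates (Theorem~\ref{th:vc}). We also show that every bounded loss with finitely many predictions admits a monotone reduction, whereas some other bounded losses admit none (Proposition~\ref{prop:impossible}).

\section{Preliminaries}
\label{sec:prelims}

Let $\cX$ be a set of contexts and $\cA$ a finite set of actions. A \emph{policy} $\pi$ assigns probability $\pi(a\mid x)$ to action $a$ in context $x$. An \emph{environment} is a joint distribution of a context $x$ and a reward function $r:\cA\to[0,1]$. The \emph{risk} of a policy is
\[
R(\pi)=1-\E\sum_{a\in\cA}\pi(a\mid x)\,r(a).
\]
The dataset $S_n$ consists of $n$ independent examples $(x,a,r(a))$. Each action is drawn from a known \emph{logging policy} $\pi_0$ with full support, independently of the rewards given $x$. We abbreviate $r(a)$ to $r$, and write $w_\pi=\pi(a\mid x)/\pi_0(a\mid x)$ for the importance weight.

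The \emph{advantage} of a policy is $\Delta(\pi)=R(\pi_0)-R(\pi)$. It is affine in $\pi$ and lies in $[-1,1]$. One example gives an unbiased estimate of it,
\begin{equation}
X_\pi=r\,(w_\pi-1),
\label{eq:X}
\end{equation}
whose variance we denote by $\sigma^2(\pi)$. Note that $1+\sigma^2(\pi)\le\E w_\pi^2$, which is at most $W$ if $w_\pi\le W$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. Learners may be randomized, and all maps are assumed measurable. We will use the following concentration result, which is Theorem~10 of \citet{maurer09} after rescaling.

\begin{lemma}
\label{lem:mp}
Let $\hat\sigma^2$ be the unbiased sample variance of $m\ge2$ i.i.d.\ variables in $[-W,W]$ with variance $\sigma^2$. For all $t>0$, $\Pr\{|\hat\sigma-\sigma|>4W\sqrt{t/m}\}\le2e^{-t}$.
\end{lemma}

\subsection{Safe and Monotone Learning}

\begin{definition}
A learner $\Mono$ is \emph{safe at $n$} if $\E R(\Mono(S_n))\le R(\pi_0)$ in every environment. It is \emph{monotone} if $\Mono(S_0)=\pi_0$ and $\E R(\Mono(S_{n+1}))\le\E R(\Mono(S_n))$ for every $n\ge0$ in every environment.
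\end{definition}

A monotone learner is safe at every $n$. Some averaging over the data is unavoidable in these definitions, since a finite log of noisy rewards can always be misleading.

A significance test does not suffice for safety. Suppose we deploy a fixed policy $\pi$ when a test says that it beats $\pi_0$, and keep $\pi_0$ otherwise. If $\pi$ is worse and the rewards are noisy, then false positives occur and nothing offsets them. Pessimism does not suffice either. We will see that a safe learner must reproduce $\pi_0$ on average when the rewards are pure noise, whereas pessimism deliberately favors well-covered actions.

The closest earlier work is on supervised classification. \citet{devroye96} asked whether a universally consistent classifier can be monotone, and \citet{viering19} raised monotonicity as a general problem. \citet{pestov22} constructed such a classifier, and \citet{mhammedi21} obtained a high-probability form of monotonicity for bounded losses. \citet{bousquet22} showed that any classification algorithm can be made monotone, at the cost of a constant factor in sample size and an additive $O(\sqrt{\ln(n)/n})$. Their construction uses full feedback and the symmetry of the zero-one loss. They asked whether optimal rates can be retained, and which other losses can be handled.

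We borrow three ideas from \citet{bousquet22}: working in geometrically growing stages, pairing a hypothesis with an opposite one, and holding back some performance to pay for later mistakes. Logged data adds two difficulties. The logging policy may lie very near the boundary of the set of policies, which leaves almost no room for an opposite. Moreover, competing policies can have widely different, unknown variances.

\section{A Monotone Reduction}
\label{sec:reduction}

Let $\cK$ be a convex set of deployable policies that contains $\pi_0$.

\begin{definition}
A \emph{candidate} is a triple $v=(\pi,W,\alpha)$, with $W\ge1$ and $\alpha\in(0,1]$, such that $|X_\pi|\le W$ always, and $\pi_0+\lambda(\pi-\pi_0)\in\cK$ for all $\lambda\in[-\alpha,1]$.
\end{definition}

Thus $\alpha$ measures how far we can move from $\pi_0$ \emph{away} from $\pi$. If $\cK$ contains all policies and $w_\pi\le W$, then $(\pi,W,1/W)$ is a candidate. Unbounded weights are handled by truncation in Section~\ref{sec:bayes}.

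\begin{theorem}
\label{th:main}
There is an absolute constant $C$ such that, for every base learner $\Base$ that outputs candidates, there is a monotone learner $\Mono$ with outputs in $\cK$ and the following property. For each $n\ge C$ there is an $m\in[n/C,n]$, depending only on $n$, such that in every environment
\begin{equation}
\E R(\Mono(S_n))\le\E\left[R(\pi)+C\left(\sqrt{\frac{(1+\sigma^2(\pi))\,L}{n}}+\frac{WL}{n}\right)\right],
\label{eq:main}
\end{equation}
where $(\pi,W,\alpha)=\Base(S_m)$ and $L=\ln(2W/\alpha)$. The learner $\Mono$ makes $O(\log n)$ calls to $\Base$ and evaluates $O(n)$ importance weights.
\end{theorem}

The penalty in \eqref{eq:main} involves only the one policy that we compete with. Poorly covered policies proposed by $\Base$ at other sample sizes have no effect on it. The proof occupies the rest of this section.

\subsection{A Coin with the Right Sign}

We first compress a sample into a coin whose bias has exactly the sign of the mean, however small the mean is. The sign of the sample average does not have this property for skewed distributions.

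\begin{lemma}
\label{lem:coin}
Let $m\ge2$ be even, and let $Y\in[-W,W]$ have mean $\Delta$ and variance $\sigma^2$. There is a procedure that, given $W$ and $2m$ independent copies of $Y$, outputs $B\in\{-1,1\}$ with
\[
\E B=\frac{\Delta}{|\Delta|+\rho}\qquad\text{for some}\qquad\rho\asymp\frac{\sigma}{\sqrt m}+\frac Wm .
\]
\end{lemma}

The proof is in Appendix~\ref{app:coin}. The procedure uses the replicator update, whose one-step improvement property is classical \citep{cross73,borgers04}. One of our estimates for it is the analysis of the Prod algorithm \citep{cesabianchi07}. It matters that the lemma bounds $\rho$ on both sides, because to show that more data helps we must also limit how well the smaller sample does.

\subsection{Hedging a Single Candidate}

Fix a candidate $v=(\pi,W,\alpha)$, and write $\Delta$, $\sigma$ and $X$ for the quantities associated with $\pi$. Let $\beta=(\alpha/2W)^2$, and let $N$ be the least power of two with $N\ge64\ln(1/\beta)$. Then $N\ge128$ and $N\asymp L$. For a power of two $n\ge2N$, define
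\[
\epsilon_n=\sqrt{\frac{(1+\sigma^2)N}{n}}+\frac{WN}{n}.
\]
Since $\epsilon_n\lesssim W\sqrt{N/n}$ and $\beta W\le\sqrt\beta$, we have
\begin{equation}
\beta\epsilon_n\lesssim n^{-1/2}\le\epsilon_n .
\label{eq:scales}
\end{equation}

Attach an independent fair sign $\xi$ to each example. Apply Lemma~\ref{lem:coin} to $X+\xi$, with range $2W$ and $m=n/N$, to obtain independent coins $B_0,\dots,B_N$. Apply it to $\beta X+\xi$, with range $2$ and $m=n$, to obtain one more independent coin $B_*$. This uses at most $5n$ examples.

Let $T=1$ if $B_0=1$ and at least $3N/4$ of $B_1,\dots,B_N$ equal $1$, and let $T=0$ otherwise. Let $p$ be the probability that $T=1$ for fair coins. By Hoeffding's inequality, $p\le\beta^2$. The \emph{hedge} of $v$ at size $n$ is the policy $\pi_0+\lambda(\pi-\pi_0)$, where
\begin{equation}
\lambda=(1-\beta)\,\frac{T-p}{1-p}+\beta B_* .
\label{eq:lambda}
\end{equation}
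We have $-\gamma\le\lambda\le1$, where $\gamma=\beta+(1-\beta)p/(1-p)\le2\beta\le\alpha$. The hedge therefore lies in $\cK$.

The first term in \eqref{eq:lambda} commits to $\pi$ when the evidence is strong. Otherwise it steps slightly away from $\pi$, which offsets the false positives. The coin $B_0$ holds back part of a large advantage, and $B_*$ ensures that a small gain keeps growing with $n$.

Let $G_n(v)=\Delta\,\E\lambda$ be the expected advantage of the hedge, which we call its \emph{gain}. Define
\[
U(v)=\max\{\Delta,-\gamma\Delta\},
\qquad
d_n(v)=\begin{cases}\epsilon_n&\text{if }\Delta>0,\\ n^{-1/2}&\text{if }\Delta\le0.\end{cases}
\]
To compare candidates, we also need a pessimistic estimate of the gain. From $n$ further copies of $X+\xi$, compute the sample mean $\hat\Delta$ and the sample standard deviation $\hat s$. The \emph{score} of $v$ is
\[
\hat G_n(v)=\max\{\hat\Delta-C_0\hat\epsilon,\,-\gamma\hat\Delta\},
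\qquad
\hat\epsilon=\hat s\sqrt{N/n}+WN/n .
\]

\begin{lemma}
\label{lem:hedge}
There are positive absolute constants $C_0,C_1,c_1,\kappa_0$ such that the following hold for every environment, every candidate and every power of two $n\ge2N$.
\begin{enumerate}
\item[(a)] $\max\{0,\,U-C_1d_n\}\le G_n\le U$.
\item[(b)] $\E(U-\hat G_n)_+\le C_1d_n$ and $\E(\hat G_n-G_n)_+\le C_1/\sqrt n$.
\item[(c)] At least one of these alternatives holds:
\begin{itemize}
\item \emph{reserve:} $G_n\le U-c_1d_n$;
\item \emph{growth:} $G_n\le C_1/\sqrt n$, and $G_{\kappa n}\ge2G_n$ for every power of two $\kappa\ge\kappa_0$.
\end{itemize}
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:hedge}. Part (a) already yields a safe learner. Part (c) is what allows us to abandon a candidate: a large gain leaves a reserve that covers selection errors, and a small gain doubles, so we can afford to lose it half of the time.

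\subsection{Replacing the Candidate}

Fix a power of two $\kappa\ge\max\{\kappa_0,256,(3C_1/c_1)^2\}$, and let $n_k=\kappa^{k+1}$. The learner $\Mono$ maintains an \emph{incumbent}, starting from $v_0=(\pi_0,1,1)$. Stage $k\ge1$ uses $7n_k$ fresh examples, divided among three steps.
\begin{enumerate}
\item Run $\Base$ on $n_k$ examples to get a \emph{challenger} $v'$. If its parameter $N$ exceeds $n_k/2$, use $v'=v_0$ instead.
\item Score $v_{k-1}$ and $v'$ on $n_k$ examples, and let $\tau_k=3C_1/\sqrt{n_{k-1}}$. Set $v_k=v'$ if
\[
\hat G_{n_k}(v')>\max\{\hat G_{n_k}(v_{k-1}),\,\tau_k\},
\]
and set $v_k=v_{k-1}$ otherwise.
\item Compute the hedge of $v_k$ at size $n_k$.
\end{enumerate}
Given $S_n$, the learner returns the hedge from the last stage that it can complete, or $\pi_0$ if there is none.

\begin{proof}[Proof of Theorem~\ref{th:main}]
The output of stage $k$ has expected advantage $\E G_{n_k}(v_k)$, and $G_{n_0}(v_0)=0$. Condition on $v=v_{k-1}$ and $v'$. Let $g$ and $g'$ be their gains at size $n_k$, and $\hat g$ and $\hat g'$ their scores. Let $g_{\rm old}=G_{n_{k-1}}(v)$, and let $I$ indicate that the challenger is accepted. The conditional expectation of the new gain is
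\[
g_{\rm new}=\E[(1-I)g+Ig'].
\]

\emph{Monotonicity.} It suffices to show that $g_{\rm new}\ge g_{\rm old}$. Apply Lemma~\ref{lem:hedge}(c) to $v$ at size $n_{k-1}$.

Suppose the reserve alternative holds. Since $I=1$ implies $\hat g'>\hat g$, and $g\le U(v)$,
\[
I(g-g')\le(U(v)-\hat g)_++(\hat g'-g')_+ .
\]
By parts (a) and (b), and because $n_k^{-1/2}\le d_{n_k}(v)\le d_{n_{k-1}}(v)/\sqrt\kappa$,
\[
g_{\rm new}\ge U(v)-3C_1d_{n_k}(v)\ge U(v)-c_1d_{n_{k-1}}(v)\ge g_{\rm old}.
\]

Suppose instead that the growth alternative holds, so that $g\ge2g_{\rm old}\ge0$. If $g'\ge g_{\rm old}$, we are done. Otherwise $g'\le C_1/\sqrt{n_{k-1}}$, and $I=1$ implies $\hat g'-g'>2C_1/\sqrt{n_{k-1}}$. By part (b) and Markov's inequality, this has probability at most $1/2$. Since $g'\ge0$, we get $g_{\rm new}\ge g/2\ge g_{\rm old}$.

\emph{Risk bound.} If $I=0$, then $\hat g'\le\max\{\hat g,\tau_k\}$. As $g\ge0$, this gives
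\[
(1-I)(g'-g)\le(U(v')-\hat g')_++(\hat g-g)_++\tau_k .
\]
Parts (a) and (b) then imply
\[
\Delta(v')-g_{\rm new}\le2C_1d_{n_k}(v')+C_1/\sqrt{n_k}+\tau_k\lesssim\epsilon_{n_k}(v'),
\]
where $\Delta(v')$ is the advantage of the challenger's policy. For the last completed stage, $n_k\asymp n$, which proves \eqref{eq:main} with $m=n_k$. If the output of $\Base$ was discarded in step 1, then $L/n\gtrsim1$, and the required bound follows from $g_{\rm new}\ge0$ and $\Delta\le1$. The operation counts follow from the geometric growth of $n_k$.
\end{proof}

\begin{remark}
Full support is used only to make \eqref{eq:X} unbiased, and the condition $\pi\le W\pi_0$ is enough for that. We may therefore deploy the learned policy, collect new logs and repeat, with a different base learner in each round. In a fixed environment, the risks of the deployed policies then form a supermartingale.
\end{remark}

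\section{Bayesian Policies}
\label{sec:bayes}

Let $\cH$ be a space of deterministic or stochastic policies, called hypotheses. A distribution $Q$ on $\cH$ induces the \emph{Bayesian policy} $\pi_Q=\E_{h\sim Q}[h]$.

\subsection{Risk Bounds}

For a truncation level $W$, define
\[
R_W(Q)=1-\E_{h\sim Q}\E\big[r\min\{w_h,W\}\big],
\qquad
\chi_W(Q)=1+\E_{h\sim Q}\E\big[r^2\min\{w_h,W\}^2\big].
\]
For deterministic hypotheses, $R_W(Q)$ is the mean of the truncated estimator used by \citet{london19}, with propensities clipped at $1/W$. It equals $R(\pi_Q)$ when $Q$ is supported on hypotheses with weights at most $W$. Here we take $\cK$ to be the set of all policies.

\begin{theorem}
\label{th:pacbayes}
For every prior $P$ on $\cH$, there is a monotone learner $\Mono$ such that, for every environment, $n\ge1$, distribution $Q$ on $\cH$ and $W\in\{2,4,8,\dots\}$,
\[
\E R(\Mono(S_n))-R_W(Q)\lesssim\sqrt{\frac{\chi_W(Q)\,(\KL(Q\|P)+\ln W)}{n}}+\frac{W\,(\KL(Q\|P)+\ln W)}{n}.
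\]
\end{theorem}

The proof, in Appendix~\ref{app:pacbayes}, applies Theorem~\ref{th:main} to a pessimistic Gibbs posterior of the kind studied in \citep{gabbianelli24,sakhi24}. The learner is not told $W$ or $\chi_W(Q)$.

The bound remains useful when weights are unbounded. Let $\chi=1+\E_{h\sim Q}\E[rw_h^2]$ and $\Gamma=\KL(Q\|P)+\ln(2n)$. Since $(w-W)_+\le w^2/W$, we have $R_W(Q)\le R(\pi_Q)+\chi/W$. If $\chi\Gamma\le n$, then choosing $W\asymp\sqrt{\chi n/\Gamma}$ gives
\[
\E R(\Mono(S_n))-R(\pi_Q)\lesssim\sqrt{\chi\Gamma/n},
\]
and otherwise this inequality is trivial. This has the form of the optimally tuned single-policy bound of \citet{gabbianelli24} at confidence $1-1/n$, and it is now attained by a monotone learner.

\subsection{The Prior Must Induce the Logging Policy}

\citet{london19} chose the logging policy as a prior because it is a sensible starting point. The next lemma shows that every safe learner implicitly makes this choice. Its first part is the analogue of the fact that unbiased tests are similar \citep{lehmann05}. A related condition for one-step rules appears in \citep{borgers04}.

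\begin{lemma}
\label{lem:converse}
Let $\cX$ be finite, and fix a context distribution $\mu$ with full support. Consider a learner that outputs posteriors on $\cH$ and is safe at $n$. For $u:\cX\times\cA\to[-\frac12,\frac12]$, let $Q_u$ be its average posterior when rewards are Bernoulli with mean $\frac12+u(x,a)$. Then $P=Q_0$ satisfies $\pi_P=\pi_0$, and for every $u$,
\[
\KL(Q_u\|P)\le4n\,\E_{x\sim\mu}\E_{a\sim\pi_0(x)}\big[u(x,a)^2\big].
\]
\end{lemma}

\begin{proof}
For $|t|\le1$, safety in the environment given by $tu$ says that
\[
t\sum_{x,a}\mu(x)\,u(x,a)\big(\pi_{Q_{tu}}(a\mid x)-\pi_0(a\mid x)\big)\ge0 .
\]
The sum is continuous in $t$, so it vanishes at $t=0$. As $u$ is arbitrary, $\pi_P=\pi_0$. The second claim follows from the data processing inequality, since the KL divergence of a Bernoulli$(\frac12+u)$ variable from a fair one is at most $4u^2$.
\end{proof}

Every learner on a finite context set is covered by the lemma, if we let $\cH$ contain all deterministic policies. We can now determine the price of monotonicity. The \emph{$W$-regret} of a learner is its expected risk minus the least risk of a hypothesis with weights at most $W$.

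\begin{theorem}
\label{th:minimax}
Let $W\ge3$, $K\ge2$ and $n\ge1$. In the worst case over logging policies and spaces of at most $K$ hypotheses, the minimax $W$-regret of monotone learners is of order
\[
\min\Big\{1,\sqrt{W\ln(WK)/n}\Big\}.
\]
The same is true of learners that are only required to be safe at $n$. For unconstrained learners, the order is $\min\{1,\sqrt{W\ln(K)/n}\}$.
\end{theorem}

\begin{proof}
For the monotone upper bound, apply Theorem~\ref{th:pacbayes} with a uniform prior, a point mass $Q$, and $W$ rounded up to a power of two.

The unconstrained rate is standard. For the upper bound, maximize the average of $rw_h$ over hypotheses with weights at most $W$, and apply Bernstein's inequality. For the lower bound, take $J=\lfloor\log_2K\rfloor$ equally likely contexts and three actions. The first two actions have logging probability $1/W$ each and Bernoulli rewards with means $\frac12\pm\delta s_x$, for unknown signs $s_x$ and $\delta\le1/4$. The third has reward zero. Let $\cH$ contain all maps into the first two actions. Flipping one sign changes the law of $S_n$ by $O(n\delta^2/(JW))$ in KL divergence. Assouad's lemma \citep{tsybakov09} therefore gives regret $\gtrsim\delta$ for a suitable $\delta\asymp\min\{1,\sqrt{JW/n}\}$.

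It remains to show that safety forces the term $\ln W$. Take one context and two actions, each of which is a hypothesis. The first action has logging probability $1/W$ and mean reward $\frac12+\delta$, and the second has mean reward $\frac12$. Set
\[
\delta=\min\Big\{\tfrac12,\;\tfrac15\sqrt{W\ln(W)/n}\Big\}.
\]
Let $q$ be the average probability that a safe learner gives to the first action. By Lemma~\ref{lem:converse}, the KL divergence of Bernoulli$(q)$ from Bernoulli$(1/W)$ is at most $4n\delta^2/W\le0.16\ln W$. If $q\ge3/4$, this divergence would be at least $\frac34\ln W-0.57\ge0.2\ln W$. Hence $q<3/4$, and the regret is at least $\delta/4$.
\end{proof}

Monotonicity thus costs only a constant factor in minimax regret once the number of hypotheses is at least a fixed power of $W$. Also, the whole chain \eqref{eq:chain} costs no more, up to constants, than safety at a single sample size.

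\subsection{Staying within the Hypothesis Space}

Suppose now that the output must itself be a Bayesian policy over $\cH$. Let $\cX$ be finite, let $\cH$ consist of deterministic policies, and let $\cK$ be its convex hull, with $\pi_0\in\cK$. Put $W=1/\min_{x,a}\pi_0(a\mid x)$, and define the compact convex sets
\[
\cK_\alpha=\{\pi\in\cK:\ \pi_0-\alpha(\pi-\pi_0)\in\cK\}.
\]
Let $\alpha(\varepsilon)$ be the largest $\alpha\in[0,1]$ such that every $h\in\cH$ has an approximation $\tilde h\in\cK_\alpha$ with $\tilde h(h(x)\mid x)\ge1-\varepsilon$ for all $x$.

Let $n(\varepsilon)\ge1$ be the least sample size from which onward some learner with outputs in $\cK$ has expected excess risk at most $\varepsilon$, relative to $\cH$, in every environment. Define $n_{\rm mon}(\varepsilon)$ in the same way for monotone learners.

\begin{theorem}
\label{th:proper}
For every $\varepsilon\in(0,1)$,
\[
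n_{\rm mon}(\varepsilon)\ge\max\Big\{n(\varepsilon),\,\log_2\frac1{\alpha(\varepsilon)}\Big\}
\qquad\text{and}\qquad
n_{\rm mon}(3\varepsilon)\lesssim n(\varepsilon)+\frac{W}{\varepsilon^2}\ln\frac{2W}{\alpha(\varepsilon)} .
\]
\end{theorem}

\begin{proof}
For the upper bound, we may assume $\alpha(\varepsilon)>0$. Run a learner that attains $n(\varepsilon)$, sample $h$ from its posterior, and output the candidate $(\tilde h,W,\alpha(\varepsilon))$. This adds at most $\varepsilon$ to the expected risk. Now apply Theorem~\ref{th:main}, with $1+\sigma^2\le W$.

For the lower bound, clearly $n_{\rm mon}(\varepsilon)\ge n(\varepsilon)$. Suppose a monotone learner has excess risk at most $\varepsilon$ at size $n$. Fix $h\in\cH$ and a context distribution $\mu$ with full support. Let $\bar\pi$ be the learner's average output when the reward is the indicator of $a=h(x)$. Then $\E_\mu[\bar\pi(h(x)\mid x)]\ge1-\varepsilon$.

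The law of $S_n$ in this environment is at most $2^n$ times its law under fair coin rewards. Under the latter, the average output is $\pi_0$, by Lemma~\ref{lem:converse}. Hence $\pi_0=2^{-n}\bar\pi+(1-2^{-n})\pi'$ for some $\pi'\in\cK$, which implies $\bar\pi\in\cK_{2^{-n}}$. Such a $\bar\pi$ exists for a dense set of $\mu$. By the minimax theorem, a single $\tilde h\in\cK_{2^{-n}}$ satisfies $\tilde h(h(x)\mid x)\ge1-\varepsilon$ for all $x$. Therefore $\alpha(\varepsilon)\ge2^{-n}$.
\end{proof}

\begin{remark}
The term $\ln(1/\alpha)$ is not controlled by the VC dimension. Consider thresholds on $J\ge2$ ordered contexts, with two actions. Only one prior induces $\pi_0$, and it gives mass at most $1/(J-1)$ to some nonconstant threshold $h$. An approximation of $h$ with $\varepsilon=1/4$ must put mass at least $1/2$ on $h$, so $\alpha(1/4)\le4/(J-1)$. Monotone learning within this space therefore needs $\Omega(\log J)$ examples, although $n(1/4)$ is bounded in terms of $W$ alone.
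\end{remark}

\section{When Rewards Are Fully Observed}
\label{sec:full}

The proof of Theorem~\ref{th:main} uses only that $X_\pi$ is a bounded, unbiased estimate of $\Delta(\pi)$. In supervised learning we can take $X_\pi=\sum_a(\pi(a\mid x)-\pi_0(a\mid x))\,r(a)$, and we are free to let $\pi_0$ be uniform. Every predictor is then a candidate with $W=1$ and $\alpha=1/|\cA|$. So for \emph{any} loss in $[0,1]$ with finitely many predictions, any learner can be made monotone, using randomized predictions, at an additive cost of $O(\sqrt{\ln(2|\cA|)/n})$.

For binary classification we can also preserve fast rates. Here $R$ is the zero-one risk, and $\pi_0$ guesses at random.

\begin{theorem}
\label{th:vc}
There is an absolute constant $C$ such that, for every binary classification algorithm $\Base$, there is a monotone learner $\Mono$ with the following property. For each $n\ge C$ there is an $m\in[n/C,n]$ such that, for every distribution,
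\[
\E R(\Mono(S_n))\le\E R(\Base(S_m))+C\left(\sqrt{\frac{\E R(\Base(S_m))}{n}}+\frac1n\right).
\]
In particular, every class of VC dimension $d\ge1$ has a monotone learner with expected excess risk $O(\sqrt{d/n})$, and a monotone learner with expected risk $O(d/n)$ on realizable distributions.
\end{theorem}

The inequality is proved in Appendix~\ref{app:vc}. The two rates follow by taking $\Base$ to be empirical risk minimization \citep{devroye01} or the one-inclusion graph algorithm \citep{haussler94}. Both rates are optimal even without monotonicity, and both learners are monotone on all distributions. This settles the question of \citet{bousquet22} on optimal VC rates.

Their question about other losses cannot have a positive answer in full generality. This remains true if monotonicity is only required from some fixed sample size onward.

\begin{proposition}
\label{prop:impossible}
There is a loss with values in $[0,1]$, and a family of distributions that admits a consistent learner, with the following property. For every $n_0$, no learner whose expected risk is nonincreasing over $n\ge n_0$ throughout the family is consistent on the family.
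\end{proposition}

\begin{proof}
Let the decisions be real polynomials. On an example $(t,z,y)$ with $y\in\{-1,1\}$, the loss of $h$ is $\frac12-\frac y2\mathbf 1\{h(t)=z\}$. In each distribution of the family, $t$ is uniform on $[0,1]$, $z=g(t)$ for a polynomial $g$, and $y$ is an independent sign with mean $\pm\frac12$. Then $g$ has risk $\frac12-\frac12\E y$, and every other decision has risk $\frac12$. A consistent learner computes the interpolant $\hat g$ of least degree. It returns $\hat g$ if the average of $y$ is positive, and $\hat g+1$ otherwise.

Now consider a learner that is monotone from $n_0$ onward. If $g$ has $n_0+1$ independent Gaussian coefficients, then its conditional law given $n_0$ examples has no atoms. So there is a fixed $g$ that the learner outputs with probability zero at size $n_0$ when $\E y=-\frac12$. By monotonicity, this probability stays zero for all $n\ge n_0$. The sample laws for $\E y=\pm\frac12$ are mutually absolutely continuous, so it is also zero when $\E y=\frac12$. In that case the learner's risk stays at $\frac12$, while the optimum is $\frac14$.
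\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have shown that a learner can improve on the logging policy in expectation, never be hurt by additional data, and still attain single-policy regret bounds. In minimax terms, the cost is an additive $\ln W$ in the complexity of the policy class. The idea of using the logging policy as a prior turns out to be necessary for such a guarantee, and it explains this cost.

Our guarantees hold in expectation, for i.i.d.\ logs from a known logging policy. The constants in the reduction are large, and we have not evaluated it empirically. Finding a monotone learner with practical constants is a natural next step.

\appendix

\section{Deferred Proofs}

\subsection{Proof of Lemma~\ref{lem:coin}}
\label{app:coin}

Compute the sample standard deviation $\hat\sigma$ of the first $m$ copies, and set
\[
\omega=\frac{\sigma}{\sqrt m}+\frac Wm,\qquad
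\hat\omega=\frac{\hat\sigma}{\sqrt m}+\frac Wm,\qquad
\eta=\frac1{8m\hat\omega}\le\frac1{8W}.
\]
Let $\Lambda=\max\{\hat\omega/\omega,\,\omega/\hat\omega\}$. Both $\omega$ and $\hat\omega$ are at least $W/m$, so Lemma~\ref{lem:mp} gives $\Pr\{\Lambda>1+4\sqrt t\}\le2e^{-t}$. Hence $\E\Lambda\lesssim1$.

With the remaining copies $Y_1,\dots,Y_m$, define $q_0=0$ and
\[
q_{t+1}=q_t+\eta\,(1-q_t^2)\,Y_{t+1}.
\]
The iterates stay in $(-1,1)$, because
\begin{equation}
1\pm q_{t+1}=(1\pm q_t)\big(1\pm\eta(1\mp q_t)Y_{t+1}\big)
\quad\text{and}\quad
|\eta(1\mp q_t)Y_{t+1}|\le\tfrac14 .
\label{eq:prod}
\end{equation}
Output a sign $B$ with conditional mean $\frac1m\sum_{t=0}^{m-1}q_t$.

By symmetry, assume $\Delta\ge0$. Condition on $\eta$ until the final step, and let $b$ be the conditional mean of $B$. We have
\begin{equation}
\E q_{t+1}-\E q_t=\eta\Delta\,\E[1-q_t^2]\in[0,\eta\Delta].
\label{eq:drift}
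\end{equation}
So $b\in[0,1]$, and $b=0$ if $\Delta=0$. Assume $\Delta>0$ and put $z=\Delta/\omega$, so that $z/(8\Lambda)\le\eta m\Delta\le\Lambda z/8$.

\emph{Upper bound on $b$.} By \eqref{eq:drift}, $b\le\eta m\Delta\le\Lambda z$.

\emph{Lower bound on $1-b$.} By \eqref{eq:drift}, $\E q_t\le1/2$ for $t\le1/(2\eta\Delta)$. At least $\min\{m,1/(2\eta\Delta)\}$ of the indices $0,\dots,m-1$ satisfy this condition. Thus $1-b\ge\frac12\min\{1,1/(\Lambda z)\}$.

\emph{Upper bound on $1-b$.} Combine \eqref{eq:prod} with $\ln(1+y)\ge y-y^2$, valid for $|y|\le1/4$, and with $(1-q_t)^2\le2(1-q_t)$. This yields
\[
\ln2\ge\E\ln(1+q_m)\ge\eta m(1-b)\big(\Delta-2\eta\Delta^2-2\eta\sigma^2\big).
\]
Since $2\eta\Delta\le1/4$,
\[
\tfrac34\Delta(1-b)\le\frac{\ln2}{\eta m}+2\eta\sigma^2\le8\hat\omega\ln2+\frac{\omega^2}{4\hat\omega}\le6\Lambda\omega .
\]
Thus $1-b\le8\Lambda/z$.

\emph{Lower bound on $b$.} Squaring the update gives
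\[
\E q_{t+1}^2-\E q_t^2\le2\eta\Delta+\eta^2(\Delta^2+\sigma^2)\le\Lambda^2(1+z)/m .
\]
Let $\theta=1/(2\Lambda^2(1+z))\le1/2$. Then $\E[1-q_t^2]\ge1/2$ for all $t\le\theta m$. By \eqref{eq:drift}, $\E q_t\ge\theta\eta m\Delta/2$ for all $t\ge m/2$. Therefore $b\ge z/(64\Lambda^3(1+z))$.

Finally, average over $\eta$. For the upper bounds, use $\E\Lambda\lesssim1$. For the lower bounds, use the event $\Lambda\le2\E\Lambda$, which has probability at least $1/2$. We obtain $\E B\asymp z/(1+z)$ and $1-\E B\asymp1/(1+z)$. Hence $\rho=\Delta(1-\E B)/\E B\asymp\omega$, as claimed. \qed

\subsection{Proof of Lemma~\ref{lem:hedge}}
\label{app:hedge}

Let $F(b)$ be the probability that $T=1$ when the coins have mean $b$:
\[
F(b)=\frac{1+b}{2}\,\Pr\Big\{\mathrm{Bin}\Big(N,\frac{1+b}2\Big)\ge\frac{3N}4\Big\}.
\]
Let $\psi(b)=(F(b)-p)/(1-p)$. This function is increasing, with $\psi(0)=0$ and $\psi(1)=1$. We need three estimates:
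\begin{align}
|\psi(b)|&\le4\beta^2|b| &&\text{for } b\le1/4, \label{eq:psi1}\\
(1-b)/2\le1-\psi(b)&\le3(1-b) &&\text{for } b\ge0, \label{eq:psi2}\\
\psi(b)-\psi(-1)&\le2p\,(1-|b|) &&\text{for } b\le0. \label{eq:psi3}
\end{align}
For \eqref{eq:psi1}, the derivative of the binomial tail in its success probability $y$ is proportional to $y^{3N/4-1}(1-y)^{N/4}$, which increases for $y\le5/8$. So on $[-1,1/4]$, $F$ is a product of nonnegative increasing convex functions, and is itself convex. Hoeffding's inequality gives $\psi(1/4)\le F(1/4)\le e^{-N/32}\le\beta^2$, and \eqref{eq:psi1} follows by convexity. For \eqref{eq:psi2}, the lower bound comes from the first factor of $F$. The upper bound uses $p\le1/16$ and Markov's inequality, by which more than $N/4$ coins are negative with probability at most $2(1-b)$. For \eqref{eq:psi3}, note that $F(b)\le(1+b)p$ when $b\le0$.

By Lemma~\ref{lem:coin}, with $u=\beta|\Delta|$,
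\[
G_n=(1-\beta)\,\Delta\,\psi(b)+J_n,
\qquad
b=\frac{\Delta}{|\Delta|+\rho},
\qquad
J_n=\frac{u^2}{u+f_n},
\]
where $\rho\asymp\epsilon_n$ and $f_n\asymp n^{-1/2}$. Both terms of $G_n$ are nonnegative. We will use the identities
\[
|\Delta|(1-|b|)=\rho|b|
\qquad\text{and}\qquad
u-J_n=\frac{uf_n}{u+f_n}.
\]

\emph{Part (a).} We have $G_n\le U$ because $\lambda\in[-\gamma,1]$. If $\Delta>0$, then \eqref{eq:psi2} gives $U-G_n\le3\rho+f_n\lesssim\epsilon_n$. If $\Delta\le0$, then \eqref{eq:psi3} and \eqref{eq:scales} give $U-G_n\le2p\rho+f_n\lesssim n^{-1/2}$. In particular, for either sign of $\Delta$ and some absolute constant $C_2$,
\begin{equation}
G_n\ge\Delta-C_2\epsilon_n
\qquad\text{and}\qquad
G_n\ge-\gamma\Delta-C_2/\sqrt n .
\label{eq:two}
\end{equation}

\emph{Part (b).} Set $C_0=9(C_2+3)$. We have $\E(\hat\Delta-\Delta)^2\le\epsilon_n^2$ and $\E\hat\epsilon\le\epsilon_n$. If $\Delta>0$, then $U-\hat G_n\le|\hat\Delta-\Delta|+C_0\hat\epsilon$. If $\Delta\le0$, then $U-\hat G_n\le\gamma|\hat\Delta-\Delta|$. Since $\gamma\epsilon_n\lesssim n^{-1/2}$ by \eqref{eq:scales}, the first claim follows.

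For the second claim, \eqref{eq:two} gives
\[
(\hat G_n-G_n)_+\le(\hat\Delta-\Delta+C_2\epsilon_n-C_0\hat\epsilon)_++\gamma|\hat\Delta-\Delta|+C_2/\sqrt n .
\]
By Bernstein's inequality and Lemma~\ref{lem:mp}, we have $\hat\Delta-\Delta\le3\epsilon_n$ and $\epsilon_n\le9\hat\epsilon$, except with probability $3e^{-N}\le3\beta^2$. The first term on the right vanishes outside this exceptional event, and its second moment is $O(\epsilon_n^2)$. By the Cauchy--Schwarz inequality, its mean is $O(\beta\epsilon_n)$. So all three terms have mean $O(n^{-1/2})$.

\emph{Part (c).} If $b\le1/4$, then \eqref{eq:psi1} gives $\Delta\psi(b)\le4u^2/(|\Delta|+\rho)$. Since $|\Delta|\ge u$ and $\rho\gtrsim f_n$, there is an absolute constant $C_3\ge1$ such that
\begin{equation}
G_n\le C_3J_n\qquad\text{whenever } b\le1/4 .
\label{eq:dominate}
\end{equation}
By \eqref{eq:scales}, $\beta\rho\le C_4f_n$ for an absolute constant $C_4\ge1$. Put $\theta=1/(4C_3C_4)$.

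If $\Delta>\theta\rho$, then \eqref{eq:psi2} gives $U-G_n\ge(1-\beta)\rho b/2\gtrsim\epsilon_n$. If $\Delta<0$ and $u>\theta f_n$, then $U-G_n\ge u-J_n\gtrsim n^{-1/2}$. In these two cases, the reserve alternative holds.

In the remaining cases, $b\le1/4$ and $u\le f_n/(4C_3)$. By \eqref{eq:dominate}, $G_n\le C_3u\lesssim n^{-1/2}$. Choose $\kappa_0$ so that $f_{\kappa n}\le f_n/(4C_3)$ for all $\kappa\ge\kappa_0$. Then
\[
G_{\kappa n}\ge\frac{u^2}{u+f_{\kappa n}}\ge\frac{2C_3u^2}{f_n}\ge2C_3J_n\ge2G_n ,
\]
so the growth alternative holds. Taking $C_1$ large enough and $c_1$ small enough completes the proof. \qed

\subsection{Proof of Theorem~\ref{th:pacbayes}}
\label{app:pacbayes}

We may assume that $n$ exceeds the constant in Theorem~\ref{th:main}. Write $V=1-R$. For $W=2^j$ with $j\ge1$, truncate each hypothesis to
\[
h^W(a\mid x)=\min\{h(a\mid x),\,W\pi_0(a\mid x)\}+t(x)\,\pi_0(a\mid x),
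\]
where $t(x)\in[0,1]$ restores the total mass to one. Its weight is at most $2W$. With $\pi_{Q,W}=\E_{h\sim Q}[h^W]$, the triple $(\pi_{Q,W},2W,1/(2W))$ is therefore a candidate, and it has $L\lesssim j$.

Let $y_h=r\,w_{h^W}$ and $M=1+\E_{h\sim Q}\E y_h^2$. Then
\begin{equation}
R(\pi_{Q,W})\le R_W(Q),\qquad
1+\sigma^2(\pi_{Q,W})\le2M,\qquad
1\le M\le3\min\{\chi_W(Q),W\}.
\label{eq:trunc}
\end{equation}
The middle inequality uses $(w-1)^2\le w^2+1$ and Jensen's inequality.

Let $\nu\ge2$ be an absolute constant, to be chosen below. Given $m$ examples, consider all triples $(Q,j,i)$ with $i\in\mathbb Z$ and $\eta=2^i/\sqrt m\le1/(2\nu W)$. Put $\Gamma=\KL(Q\|P)+j+|i|$. The base learner outputs the candidate that maximizes
\[
\Phi(Q,j,i)=\E_{h\sim Q}\Big[\frac1m\sum_{s=1}^m\big(y_{h,s}-\nu\eta\,y_{h,s}^2\big)\Big]-\nu\eta-\frac{(\nu+1)\Gamma}{\eta m},
\]
where $y_{h,s}$ is the value of $y_h$ on example $s$. For fixed $(j,i)$, the maximizer is a Gibbs posterior. For a fixed sample the first term is bounded above, and the last term diverges with $j+|i|$, so the overall maximum is attained.

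The variable $\zeta=\eta y_h-\nu\eta^2y_h^2$ satisfies $|\zeta|\le\eta y_h\le1$. Using $e^\zeta\le1+\zeta+\zeta^2$,
\[
\E e^\zeta\le\exp\big(\eta V(h^W)-(\nu-1)\eta^2\,\E y_h^2\big).
\]
Define $Z$ by
\[
e^Z=\sum_{j,i}e^{-j-|i|}\,\E_{h\sim P}\exp\Big(\sum_{s=1}^m\zeta_s-m\eta V(h^W)+(\nu-1)m\eta^2\,\E y_h^2\Big).
\]
Then $\E e^Z\le\sum_{j,i}e^{-j-|i|}\le2$. By the Donsker--Varadhan inequality, the $Q$-average of the exponent is at most $\Gamma+Z$, simultaneously for all triples. Hence
\begin{equation}
\Phi(Q,j,i)\le V(\pi_{Q,W})-(\nu-1)\Big(\eta M+\frac{\Gamma}{\eta m}\Big)+\frac{Z-\Gamma}{\eta m}.
\label{eq:lcb}
\end{equation}
The last term is at most $e^{Z-\Gamma}2^{-i}/\sqrt m\le e^Z/\sqrt m$.

Because $1/\eta\ge2W$, we have $\eta M+\Gamma/(\eta m)\ge\sqrt{M\Gamma/m}+W\Gamma/m$. In view of \eqref{eq:trunc}, $L\lesssim\Gamma$ and $m\le n$, we can fix $\nu$ so that the term subtracted in \eqref{eq:lcb} is at least the penalty in \eqref{eq:main}. Theorem~\ref{th:main} then gives, for every fixed triple,
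\[
\E V(\Mono(S_n))\ge\E\big[\max\Phi\big]-\frac2{\sqrt m}
\ge V(\pi_{Q,W})-\nu\eta M-\frac{(\nu+1)\Gamma}{\eta m}-\frac2{\sqrt m}.
\]

Finally, let $\Gamma_0=\KL(Q\|P)+j$, which we may assume finite. Take the largest $i$ such that $\eta\le\min\{\sqrt{\Gamma_0/(mM)},\,1/(2\nu W)\}$. Then $1/W\lesssim2^i\le\sqrt{\Gamma_0}$, so $\Gamma\lesssim\Gamma_0$. The three error terms sum to $O(\sqrt{M\Gamma_0/m}+W\Gamma_0/m)$. The theorem follows from \eqref{eq:trunc} and $m\asymp n$. \qed

\subsection{Proof of Theorem~\ref{th:vc}}
\label{app:vc}

For a possibly randomized classifier $h$, let $X=\frac12$ if its prediction is correct and $X=-\frac12$ otherwise. Then $\Delta=\frac12-R(h)$ and $\sigma^2=\frac14-\Delta^2\le R(h)$.

We run the staged learner of Section~\ref{sec:reduction} with a simpler hedge and score, and never discard a challenger. The hedge applies Lemma~\ref{lem:coin} to $X$, with $W=1$ and $m=n$. It returns $h$ if $B=1$, and the opposite classifier otherwise. Thus
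\[
G_n=\frac{U^2}{U+\rho_n},\qquad U=|\Delta|,\qquad\rho_n\asymp d_n:=\frac{\sigma}{\sqrt n}+\frac1n .
\]
The score is $\hat G_n=|\hat\Delta|$, where $\hat\Delta$ is the average of $n$ copies of $X$. It satisfies $\E(\hat G_n-G_n)^2\lesssim d_n^2$.

All parts of Lemma~\ref{lem:hedge} hold with this $d_n$. Parts (a) and (b) are immediate. For (c), if $U>\rho_n/4$, then $U-G_n\ge\rho_n/5$. Otherwise $G_n\le\rho_n\lesssim n^{-1/2}$, and $G_{\kappa n}\ge2G_n$ as soon as $\rho_{\kappa n}\le\rho_n/4$.

However, $d_n$ may now be much smaller than $n^{-1/2}$, so we need a finer bound on selection errors. Take two classifiers with gains $g>g'$ at size $n$, scores $\hat g$ and $\hat g'$, and scales $d$ and $d'$. We claim that
\begin{equation}
(g-g')\Pr\{\hat g'\ge\hat g\}\lesssim d .
\label{eq:self}
\end{equation}
Let $y=g-g'$. The claim is trivial if $y\le d$, so assume $y>d$. Since $U+U'\le1$,
\[
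\sigma'^2-\sigma^2=U^2-U'^2\le(U-U')_+\le y+C_1d .
\]
As $d\ge1/n$, this gives $d'^2\lesssim yd$. By Chebyshev's inequality, $\Pr\{\hat g'\ge\hat g\}\lesssim(d^2+d'^2)/y^2\lesssim d/y$, which proves \eqref{eq:self}.

We now follow the proof of Theorem~\ref{th:main}, in its notation. In the reserve case, \eqref{eq:self} and part (a) give $g_{\rm new}\ge U(v)-O(d_{n_k}(v))$. This is at least $g_{\rm old}$ when $\kappa$ is a large enough constant. The growth case is unchanged. So the learner is monotone.

For the risk bound,
\[
g'-g_{\rm new}\le(g'-g)_+\Pr\{\hat g\ge\hat g'\}+g'\Pr\{\hat g'\le\tau_k\}.
\]
Write $d'=d_{n_k}(v')$. The first term is $O(d')$, by \eqref{eq:self} with the roles exchanged. If $g'\ge2\tau_k$, the second term is at most $2\E(g'-\hat g')_+\lesssim d'$.

If $g'<2\tau_k$, then $U(v')\lesssim n_k^{-1/2}$. So either $\sigma'^2\ge1/8$, or $n_k$ is at most an absolute constant. In both cases $d'\gtrsim\tau_k$, and the second term is again $O(d')$.

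Thus $g_{\rm new}\ge\Delta(v')-O(d')$. The theorem follows from $\sigma^2\le R(h)$ and Jensen's inequality. \qed

\end{document}
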